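# The Worst-Case Order of Coherent Clusters in Passive Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence-based reduction replaces each of the $k$ clusters of a network by one node, but that node can have as many states as the whole cluster. We determine how far this number can be lowered. The nodes are output strictly passive with gain bound $\gamma$, have order at most $d$, and have inverses bounded by $\kappa/\gamma$ on a low-frequency band. Errors are measured on the lower half of that band. Keeping $r$ reweighted nodes of each cluster changes the aggregate model by $O\big(\gamma\kappa\sqrt{\log(1+d/r)/r}\big)$, whatever the cluster sizes. Hence $O(\kappa\sqrt d/\epsilon)$ nodes per cluster give error $\epsilon\gamma$. If new passive nodes may be synthesized, $O(\kappa d/\epsilon)$ states per cluster suffice. For $d,\kappa\ge2$, small errors, and large weakly-connected clusters, we construct node dynamics that match both bounds up to universal constants. The lower bound on states holds for every linear time-invariant model, even an unstable or unstructured one.

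## 1. Introduction

A group of nodes in a dynamic network is coherent when its members respond almost identically to disturbances. Such a group is commonly modeled by one equivalent node (Germond and Podmore, 1978; Chow, 1982).

For general linear node dynamics, Min and Mallada (2021) identified the correct equivalent: as the connectivity of a group grows, its response tends to the harmonic sum of the node transfer functions. Min and Mallada (2022) used this to reduce a network with $k$ clusters to a network of $k$ aggregate nodes. For weighted stochastic block models, and assuming that clustering recovers the blocks, they proved that the error on a fixed frequency band tends to zero.

Their construction reduces the number of nodes, but it need not reduce the number of states. The harmonic sum of $n$ transfer functions with distinct zeros has order proportional to $n$. This difficulty is known in power systems (Min, Pates and Mallada, 2023), and Min, Paganini and Mallada (2021) address it by frequency-weighted balanced truncation. We know of no earlier order bound for these passive aggregates that is independent of the population and its size. This raises the question: *How many states, and how many of its own nodes, does a coherent cluster need?*

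In this paper, we answer both parts in the worst case. We use the assumptions of Min and Mallada (2022) on the nodes, together with a bound $d$ on their order. For $d,\kappa\ge2$, large weakly-connected clusters, and $\epsilon\le c\min\{1,\kappa/\sqrt d\}$, the sizes needed for error $\epsilon\gamma$ are as follows.

| Reduced model | Worst-case size |
|---|---|
| Any linear time-invariant model (fixed coupling dynamics) | $\Theta(k\kappa d/\epsilon)$ states |
| Same reduced graph, new passive nodes | $\Theta(k\kappa d/\epsilon)$ states |
| Same reduced graph, reweighted original nodes | $\Theta(k\kappa\sqrt d/\epsilon)$ nodes |

Thus passivity and network structure cost only a constant factor. Keeping actual nodes, each counted with $d$ states, costs a further factor $\sqrt d$. For fixed $d$, selected nodes attain the optimal rate $1/r$, whereas random sampling generally gives $1/\sqrt r$. We also give a population of standard generators on which unweighted balanced truncation needs $\Omega(n)$ states, although $O(1/\epsilon)$ generators suffice.

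Our tools come from discrepancy theory and rational approximation. The selection of nodes uses partial coloring (Spencer, 1985; Lovett and Meka, 2015). Its combination with unequal weights follows Matoušek (1996); see also Reis and Rothvoss (2022). The factor $\sqrt d$ is analogous to the one for $d$ permutations (Spencer, Srinivasan and Tetali, 2001). For a scalar analytic function of bounded variation on the whole axis, the rate $1/q$ at order $q$ is a theorem of Pekarskii (1987). Our upper bound on states uses that theorem, and adds a construction that preserves passivity when only a band is controlled.

Section 2 gives the model and the selection procedure. Sections 3 and 4 state the upper and lower bounds, and Section 5 treats standard generators. The remaining proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the spectral norm, $j$ is the imaginary unit, and $\|T\|_\eta=\sup_{|\omega|<\eta}\|T(j\omega)\|$. The order of a rational function or matrix is its McMillan degree. A function is positive real (PR) if it is analytic with nonnegative real part on $\mathrm{Re}\,s>0$, and real for $s>0$. The letters $c,C$ denote positive universal constants that may change from line to line. We write
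$$\rho(r,d)=\sqrt{\frac{\log(1+d/r)}{r}},$$
so that $\rho(r,d)\le\sqrt d/r$, with equality up to a constant factor when $r\ge d$.

## 2. Preliminaries

### 2.1. Network Model

The network has node dynamics $g_1,\dots,g_n$, coupling dynamics $f$, and an undirected weighted Laplacian $L$. Its transfer matrix is
$$T_{yu}=\big(\mathrm{diag}\{g_i^{-1}\}+fL\big)^{-1}.$$

**Assumption 1.** The function $f$ is rational and PR. Each $g_i$ is a nonzero real rational function of order at most $d$, and

1. $\mathrm{Re}\,g_i^{-1}(s)\ge1/\gamma$ for $\mathrm{Re}\,s>0$;
2. $|g_i^{-1}(j\omega)|\le M$ for $|\omega|<2\eta$.

The first condition is output strict passivity. We set $\kappa=\gamma M\ge1$.

### 2.2. Aggregation and Representative Models

Let $\mathcal I_1,\dots,\mathcal I_k$ be the clusters, with sizes $n_a$, smallest size $n_{\min}$, and indicator matrix $P$. The algorithm of Min and Mallada (2022) computes a reduced coupling matrix $L_k$ from $L$ alone. Put
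$$N=\mathrm{diag}\{n_a\},\qquad U=PN^{-1/2},\qquad K=N^{-1/2}L_kN^{-1/2}.$$
Then $U^TU=I$, and $K\succeq0$ has eigenvalues $\lambda_1(L),\dots,\lambda_k(L)$. Define
$$T[\tilde g]=U\big(\mathrm{diag}\{\tilde g_a^{-1}\}_{a=1}^k+fK\big)^{-1}U^T .$$
This is the $k$-node network with coupling matrix $L_k$ and node dynamics $\tilde g_a/n_a$. Their reduced model is
$$\hat T_k=T[\bar g],\qquad \bar g_a^{-1}=\frac1{n_a}\sum_{i\in\mathcal I_a}g_i^{-1}.$$

A **representative model** is a $T[\tilde g]$ with $\tilde g_a^{-1}=\sum_{i\in\mathcal I_a}w_ig_i^{-1}$, where the weights are nonnegative and not all zero in any cluster. The nodes with $w_i>0$ are its representatives. In a power network, this amounts to keeping some generators and changing their ratings.

**Lemma 1.** Under Assumption 1, suppose that $\mathrm{Re}\,\tilde g_a^{-1}\ge1/\gamma$ on $\mathrm{Re}\,s>0$ for all $a$. Then $\|T[\tilde g]\|_{\mathcal H_\infty}\le\gamma$ and
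$$\|\hat T_k-T[\tilde g]\|_\eta\le\gamma^2\max_a\|\bar g_a^{-1}-\tilde g_a^{-1}\|_\eta .$$

*Proof.* Both matrices being inverted have Hermitian part at least $I/\gamma$, so their inverses have norm at most $\gamma$. Now use $X^{-1}-\tilde X^{-1}=X^{-1}(\tilde X-X)\tilde X^{-1}$, and continuity at poles on the axis. ∎

The proof does not use condition 2, and it also applies with $\eta=\infty$.

### 2.3. Our Algorithm

> **Algorithm 1: Selection of representatives in one cluster**
>
> **Data:** nodes $\{g_i\}_{i\in\mathcal I_a}$ and a target $r\ge512$.
>
> **Do:** Set $w_i=1/n_a$. While more than $r$ weights are positive:
> 1. Let $J$ index the lighter half of the positive weights, rounded up.
> 2. Find $x\in[-1,1]^J$ with at least a quarter of its entries equal to $-1$, with $\sum_J x_iw_i=0$, and with $\|\sum_J x_iw_ig_i^{-1}\|_\eta$ small (Lemma 8).
> 3. Replace $w_i$ by $(1+x_i)w_i$ for $i\in J$.
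>
> **Result:** $\tilde g_a=(\sum_iw_ig_i^{-1})^{-1}$.

The procedure uses neither $L_k$ nor $f$. The same representatives therefore remain valid when the coupling between clusters changes.

## 3. Structure-Preserving Order Reduction

### 3.1. Reduction via Representative Nodes

**Theorem 2.** Under Assumption 1, for every $r\ge1$ there is a representative model with at most $r$ representatives per cluster, and weights summing to one in each cluster, such that
$$\|\hat T_k-T[\tilde g]\|_\eta\le C\gamma\min\{1,\kappa\rho(r,d)\}.$$
Suppose that condition 2 is replaced by $|g_i^{-1}(j\omega)-j\omega m_i|\le M$ for all real $\omega$, for some inertias $m_i\ge0$. Then, for $r\ge2$, the bound holds in the $\mathcal H_\infty$ norm.

The proof is in Appendix A. No two nodes need to have similar frequency responses. The only use of the order bound is that a bounded rational function of order $d$ can oscillate only $O(d)$ times.

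### 3.2. Reduction via Synthesized Passive Nodes

**Theorem 3.** Under Assumption 1, for every $0<\epsilon\le1$ there are real rational $\tilde g_1,\dots,\tilde g_k$, each of order at most $C\kappa d/\epsilon$ and output strictly passive with the same $\gamma$, such that
$$\|\hat T_k-T[\tilde g]\|_\eta\le\epsilon\gamma .$$

The proof is in Appendix B. The resulting network is stable and has order at most $k(C\kappa d/\epsilon+\deg f)$.

## 4. Performance Limits

### 4.1. Weakly-Connected Clusters

Strongly coupled clusters behave as one, so a lower bound proportional to $k$ requires a condition on the coupling. Fix a rational PR function $f$, and a frequency $\omega_0\in(0,\eta)$ such that $j\omega_0$ is not a pole of $f$. Let $k'$ be the number of eigenvalues $\lambda$ of $K$ with
$$\gamma|f(j\omega_0)|\lambda\le1 .$$
We always have $k'\ge1$. We call the clusters **weakly connected** if $k'=k$.

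### 4.2. Lower Bounds

**Theorem 4.** Let $d\ge2$, $\kappa\ge2$, $0<\epsilon\le1/40$ and $n_{\min}\ge\kappa/\epsilon$. There are node dynamics satisfying Assumption 1 for which every linear time-invariant state-space model $\tilde T$ with $\|\hat T_k-\tilde T\|_\eta\le\epsilon\gamma$ has at least
$$\frac{k'\kappa d}{480\,\epsilon}$$
states. The model $\tilde T$ need not be stable.

**Theorem 5.** Let $d\ge2$, $\kappa\ge2$ and $r\ge1$. Suppose that the clusters are weakly connected and that $n_{\min}$ is sufficiently large in terms of $\kappa,d,r$. There are node dynamics satisfying Assumption 1 for which every representative model with at most $r$ representatives in some cluster satisfies
$$\|\hat T_k-T[\tilde g]\|_\eta\ge c\gamma\min\{1,\kappa\rho(r,d)\}.$$

The proofs are in Appendices C and D. Theorems 2 and 5 match for all $r\ge1$ and all $d,\kappa\ge2$. Theorem 4 also shows that the bounds on $d$ and $M$ are both necessary for a model size independent of $n$.

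### 4.3. The Original Network

Assume now that $F_l=\inf_{|\omega|<\eta}|f(j\omega)|>0$. We use two results of Min and Mallada (2022).

First, if the bottom $k$ eigenvectors of $L$ are constant on the clusters, then
$$\|T_{yu}-\hat T_k\|_\eta\le\frac{(\kappa+1)^2}{F_l\lambda_{k+1}(L)-M-\gamma M^2}\tag{1}$$
whenever the denominator is positive. Second, $\|T_{yu}-\hat T_k\|_\eta\to0$ in probability for a weighted stochastic block model satisfying their Assumptions 1 and 2. Beyond the conditions on the dynamics, these require balanced blocks, dominant intra-block weights and consistent clustering.

**Corollary 6.**

1. For such a block model under Assumption 1, the models of Theorems 2 and 3 approximate $T_{yu}$ with the stated band errors, plus a term that tends to zero in probability.
2. For every $k$ and every admissible choice of parameters, there is a connected graph with $k'=k$ on which Theorems 4 and 5 hold with $T_{yu}$ in place of $\hat T_k$, after halving the error thresholds.

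*Proof.* Part 1 is the triangle inequality. For part 2, take $k$ unit-weight cliques of size $n/k$. Join nodes of different cliques with weight $\theta/n$, where $0<\theta\le1/(\gamma|f(j\omega_0)|)$. The cluster-constant eigenvectors have eigenvalues $0,\theta,\dots,\theta$, and all other eigenvalues are at least $n/k$. The right side of (1) therefore tends to zero as $n\to\infty$, uniformly over the admissible nodes. ∎

## 5. An Example with Standard Generators

The examples for Theorems 4 and 5 use narrow resonances. The rate $1/r$ also occurs for swing dynamics with first-order turbines, when the time constants are widely spread. Consider one cluster with
$$g_i^{-1}(s)=s+1+\frac1{2^is+1},\qquad i=1,\dots,n .$$

**Proposition 7.** The aggregate $\bar g$ of this cluster has the following properties in the $\mathcal H_\infty$ norm.

1. For every $r\ge2$, at most $r$ representatives achieve error $C/r$.
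2. Every stable model of order $q$ has error at least $\frac1{8q+12}-\frac6n$.
3. Unweighted balanced truncation to order $q\ge1$, at any gap $\sigma_q>\sigma_{q+1}$ of the Hankel singular values, has error at least $\frac14-\frac1{\sqrt n}-\frac{24q}n$.

The proof is in Appendix E. Truncation discards many small contributions that add up, while reweighting transfers them to the nodes that remain.

## 6. Conclusion

For passive nodes of bounded order whose inverses are bounded on a band, the aggregate network can be compressed to a size independent of $n$. For large weakly-connected clusters, we found the worst-case number of states and of representatives up to universal constants.

Particular populations can be much easier, since our examples have zeros very close to the imaginary axis. We have not determined the exact dependence on intermediate coupling strengths. We also leave open how many parallel machines of order $d$ are needed when they may be chosen from outside the cluster.

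## Appendix A. Proof of Theorem 2

### A.1. Auxiliary Lemma

Let $\varphi$ be rational of order at most $d$, with $|\varphi(j\omega)|\le1$ on an interval. Its real and imaginary parts are rational in $\omega$ of degree at most $2d$. Unless constant, each takes every value at most $2d$ times. Hence, on that interval,
$$\mathrm{Var}(\mathrm{Re}\,\varphi)\le4d,\qquad \mathrm{Var}(\mathrm{Im}\,\varphi)\le4d,\tag{2}$$
where $\mathrm{Var}$ denotes total variation.

We use the following form of the partial coloring theorem.

**Theorem (Lovett and Meka, 2015).** Let $v_t\in\mathbb R^p$ and $c_t\ge0$ satisfy $\sum_te^{-c_t^2/16}\le p/16$. Then some $x\in[-1,1]^p$ has at least $p/2$ entries equal to $\pm1$ and satisfies $|\langle x,v_t\rangle|\le c_t\|v_t\|_2$ for all $t$.

The published statement has finitely many vectors, and entries within an arbitrary $\delta$ of $\pm1$. Compactness gives the form above for countably many vectors.

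**Lemma 8.** Let $p\ge256$ and $u_1,u_2\in\mathbb R^p$. Let $\varphi_1,\dots,\varphi_p$ be rational of order at most $d$, with $\|\varphi_i\|_\eta\le1$, where $0<\eta\le\infty$. There is $x\in[-1,1]^p$, orthogonal to $u_1,u_2$ and with at least $p/4$ entries equal to $-1$, such that
$$\Big\|\sum_ix_i\varphi_i\Big\|_\eta\le C\sqrt{p\log(1+d/p)} .$$

*Proof.* Put $D=4d$. Let $\mathcal C\subset[-1,1]^p$ be the union of the two curves $(\mathrm{Re}\,\varphi_i(j\omega))_i$ and $(\mathrm{Im}\,\varphi_i(j\omega))_i$, for $|\omega|<\eta$. By (2), each curve has $\ell_1$-length at most $pD$. On the cube we have $\|v-v'\|_2^2\le2\|v-v'\|_1$. Cutting the curves into arcs therefore gives, for every $\delta>0$, a Euclidean $\delta$-net in $\mathcal C$ with at most $2+4pD/\delta^2$ points.

Set $\delta_0^2=\min\{p,512D\}$ and $\delta_l=2^{-l}\delta_0$. Let $\mathcal N_l$ be such a $\delta_l$-net, except that we take $\mathcal N_0=\{0\}$ when $\delta_0^2=p$. Then
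$$|\mathcal N_0|\le2+p/128,\qquad |\mathcal N_l|\le4^{l+1}(p+D)\quad(l\ge1).$$

Apply the partial coloring theorem with two families of constraints.

- Use threshold $0$ for $u_1$, $u_2$ and the points of $\mathcal N_0$. These contribute at most $4+p/128\le p/32$ to the sum of exponentials.
- For $l\ge1$, link each point of $\mathcal N_l$ to a point of $\mathcal N_{l-1}$ within distance $\delta_{l-1}$. Use threshold $c_l=4\sqrt{\log(128\cdot8^l(1+D/p))}$ for the difference. These contribute at most $\sum_{l\ge1}2^{-l}p/32=p/32$.

Every point of $\mathcal C$ is a limit of net points. Summing along the links gives
$$\sup_{v\in\mathcal C}|\langle x,v\rangle|\le\sum_{l\ge1}c_l\delta_{l-1}\le C\delta_0\sqrt{\log(2+2D/p)}\le C\sqrt{p\log(1+d/p)} .$$
The last step follows by treating $D\le p$ and $D>p$ separately. Finally, replace $x$ by $-x$ if necessary. ∎

### A.2. Proof of Theorem 2

Fix a cluster. Put $y_i=g_i^{-1}-m_is$, with $m_i=0$ for the first statement and $\eta=\infty$ for the second. In both cases $y_i$ has order at most $d$ and $\|y_i\|_\eta\le M$. Let $\bar y$ and $\bar m$ be the cluster means.

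Lemma 1 gives the trivial bound $2\gamma$. By the same lemma, it remains to find a probability vector $w$ with at most $r$ nonzero entries such that
$$\sum_iw_im_i=\bar m,\qquad\Big\|\sum_iw_iy_i-\bar y\Big\|_\eta\le CM\rho(r,d).\tag{3}$$

If $r<512$, then $\rho(r,d)\ge c$, so every probability vector satisfies the second condition. The first can be met with at most two nodes, and with one node when all $m_i=0$.

If $r\ge512$, run Algorithm 1. Consider a round that starts with $\nu>r$ positive weights. The $p=\lceil\nu/2\rceil$ smallest are each at most $2/\nu$. Apply Lemma 8 on these indices with
$$\varphi_i=\frac{\nu w_i}{2M}\,y_i,\qquad u_1=(w_i)_i,\qquad u_2=(w_im_i)_i .$$
The update preserves nonnegativity, $\sum w_i$ and $\sum w_im_i$. It removes at least $\nu/8$ nodes and changes $\sum w_iy_i$ by at most $CM\rho(\nu,d)$.

Number the rounds backwards from $l=0$. Round $l$ starts with $\nu_l\ge(8/7)^lr$ positive weights, so
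$$\rho(\nu_l,d)\le\sqrt{r/\nu_l}\,\rho(r,d)\le(7/8)^{l/2}\rho(r,d).$$
Summing over $l$ proves (3). ∎

## Appendix B. Proof of Theorem 3

**Theorem (Pekarskii, 1987).** Let $\varphi$ be analytic in the unit disk and continuous on its closure. Suppose that its boundary function has finite total variation $V$, or equivalently that $\varphi'\in H^1$. For every $q\ge1$, some rational function of degree at most $q$, with no poles in the closed disk, is uniformly within $CV/q$ of $\varphi$.

A Möbius map transfers this theorem to the right half-plane.

Rescale frequency so that $\eta=1$. Fix a cluster and put $z=\gamma\bar g_a^{-1}-1$. This function is PR. For $|\omega|<2$ it satisfies $|z(j\omega)|\le\kappa$, and by (2) its variation there is at most $8\kappa d$.

We construct a rational PR function $\tilde z$ of order at most $C\kappa d/\epsilon$ with $\|z-\tilde z\|_\eta\le\epsilon$. The theorem then follows from Lemma 1, with $\tilde g_a=\gamma/(1+\tilde z)$.

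**Splitting into two PR functions.** The Herglotz representation is
$$z(s)=ms+\int_{\mathbb R}\frac{s}{s^2+t^2}\,d\mu(t),$$
where $m\ge0$ and $\mu$ is a symmetric positive measure. On $(-2,2)$, the measure $\mu$ has the smooth density $\mathrm{Re}\,z(jt)/\pi\le\kappa/\pi$.

Fix a smooth even function $0\le\chi\le1$ that equals $1$ on $[-4/3,4/3]$ and is supported in $[-3/2,3/2]$. Define
$$z_{\rm in}(s)=\int\frac{\chi(t)\,d\mu(t)}{s-jt},\qquad z_{\rm out}=z-z_{\rm in},\qquad z_0(s)=\int_{|t|<2}\frac{d\mu(t)}{s-jt}.$$
Both $z_{\rm in}$ and $z_{\rm out}$ are PR.

By Plancherel's theorem, the boundary function of $z_0$ has $L^2$ norm at most $C\kappa$. So $z-z_0$ has $L^2$ norm at most $C\kappa$ on $(-2,2)$. On that interval,
$$(z-z_0)(j\omega)=j\omega\Big(m+\int_{|t|\ge2}\frac{d\mu(t)}{t^2-\omega^2}\Big).\tag{4}$$
The bracket is smallest at $\omega=0$. Hence
$$m+\int_{|t|\ge2}t^{-2}\,d\mu(t)\le C\kappa.\tag{5}$$

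**Approximating $z_{\rm in}$.** By (4) and (5), $z-z_0$ and its derivative are bounded by $C\kappa$ for $|\omega|\le3/2$. Thus $z_0$ is bounded by $C\kappa$ there and has variation at most $C\kappa d$. On the axis,
$$z_{\rm in}(j\omega)=\chi(\omega)z_0(j\omega)+\int_{|t|<2}\frac{\chi(t)-\chi(\omega)}{j(\omega-t)}\,d\mu(t),$$
where the first term is zero outside the support of $\chi$.

For $|t|<2$, the $\omega$-derivative of the kernel is at most $C/(1+\omega^2)$ in modulus. Therefore $z_{\rm in}$ has variation at most $C\kappa d$ on the whole axis. It is continuous on the closed half-plane, including infinity, because its density is smooth and compactly supported.

Pekarskii's theorem gives a stable rational $R$ of order at most $C\kappa d/\epsilon$ that is within $\epsilon/4$ of $z_{\rm in}$ on the half-plane. Put
$$\tilde z_{\rm in}(s)=\tfrac12\big(R(s)+\overline{R(\bar s)}\big)+\epsilon/4 .$$
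This function is real rational and PR, has at most twice the order of $R$, and is within $\epsilon/2$ of $z_{\rm in}$.

**Approximating $z_{\rm out}$.** Substituting $u=t^{-2}$, and placing the mass $m$ at $u=0$, gives
$$z_{\rm out}(s)=\int_{[0,9/16]}\frac{s}{1+us^2}\,d\nu(u).$$
By (5), the positive measure $\nu$ has mass at most $C\kappa$.

By Carathéodory's theorem, there is a positive measure on $[0,9/16]$ with at most $q$ atoms and the same moments of degrees $0,\dots,q-1$. It defines a PR function $\tilde z_{\rm out}$ of order at most $2q$. Expanding the integrand in powers of $u$ gives
$$\|z_{\rm out}-\tilde z_{\rm out}\|_\eta\le C\kappa(9/16)^q .$$
This is at most $\epsilon/2$ for some $q\le C\log(2\kappa/\epsilon)$. Take $\tilde z=\tilde z_{\rm in}+\tilde z_{\rm out}$. ∎

## Appendix C. Proof of Theorem 4

**The nodes.** Put
$$p=\Big\lfloor\frac{\kappa-1}{40\epsilon}\Big\rfloor\ge1,\qquad\beta=\frac{\kappa-1}{2p},\qquad m=p\lfloor d/2\rfloor .$$
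Then $20\epsilon\le\beta\le40\epsilon\le1$.

Choose $\omega_1<\dots<\omega_{2m+1}$ in $(0,\eta)$, close to $\omega_0$. Divide the even-indexed frequencies into sets $\Omega_1,\dots,\Omega_p$ of size $\lfloor d/2\rfloor$. For $\tau>0$, define
$$z_i=(\kappa-1)\frac{\psi_i}{1+\psi_i},\qquad\psi_i(s)=\tau\sum_{\omega\in\Omega_i}\frac s{s^2+\omega^2}.\tag{6}$$
Each $z_i$ is PR, has order at most $d$, and has modulus at most $\kappa-1$ on the closed right half-plane. It equals $\kappa-1$ at the frequencies in $\Omega_i$. At every other fixed positive frequency it tends to zero as $\tau\to0$.

In cluster $a$, for each $i$, give $\lfloor n_a/p\rfloor$ nodes the dynamics
$$\frac{\gamma}{1+\theta_az_i},\qquad\theta_a=\frac{n_a}{2p\lfloor n_a/p\rfloor}\le1 .$$
Give the remaining nodes the constant dynamics $\gamma$. Assumption 1 holds, and every cluster has
$$\gamma\bar g_a^{-1}=1+\bar z,\qquad\bar z=\frac1{2p}\sum_iz_i .$$

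**An alternating matrix.** Let $O$ contain orthonormal eigenvectors of $K$ for its $k'$ smallest eigenvalues $\lambda_l$. Put
$$V=UO,\qquad b_l=\gamma f(j\omega_0)\lambda_l,\qquad E=\mathrm{diag}\{1+b_l\}.$$
We have $\mathrm{Re}\,b_l\ge0$, $|b_l|\le1$ and $\|E\|\le2$. Moreover,
$$Y(\omega):=\gamma^{-1}EV^T\hat T_k(j\omega)V=\mathrm{diag}\Big\{\frac{1+b_l}{1+\bar z(j\omega)+\gamma f(j\omega)\lambda_l}\Big\}.$$

Take the frequencies close enough to $\omega_0$, and then take $\tau$ small. For odd $t$, $Y(\omega_t)$ is then within $\epsilon/4$ of $I$. For even $t$, it is within $\epsilon/4$ of
$$\mathrm{diag}\Big\{1-\frac\beta{1+b_l+\beta}\Big\}.$$
The number $1+b_l+\beta$ has real part in $[1,3]$ and imaginary part in $[-1,1]$, so its reciprocal has real part at least $1/4$. The last matrix therefore has Hermitian part at most $(1-\beta/4)I$.

Let $\tilde T$ have $q$ states and error at most $\epsilon\gamma$. Define $\tilde Y$ from $\tilde T$ as $Y$ was defined from $\hat T_k$, so that $\|\tilde Y-Y\|\le2\epsilon$ on the band. Set
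$$H(\omega)=\tfrac12\big(\tilde Y(\omega)+\tilde Y(\omega)^*\big)-(1-\beta/8)I .$$
Since $2\epsilon+\epsilon/4<\beta/8$, the matrix $H(\omega_t)$ is positive definite for odd $t$ and negative definite for even $t$.

**Counting zeros.** The matrix $H$ is rational and bounded on the band, hence analytic there. Each of its $k'$ ordered eigenvalues vanishes in each of the $2m$ intervals $(\omega_t,\omega_{t+1})$. At a point where $H$ has corank $e$, its determinant vanishes to order at least $e$. So $\det H$ has at least $2mk'$ zeros, counted with multiplicity.

On the other hand, $H$ has a complex state-space realization in $\omega$ of dimension $2q$. By the Schur complement formula, $\det H$ is a ratio of polynomials of degree at most $2q$. It is not identically zero, so
$$q\ge k'm\ge k'\cdot\frac{\kappa}{160\epsilon}\cdot\frac d3 .\qquad∎$$

## Appendix D. Proof of Theorem 5

### D.1. Auxiliary Lemma

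We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a finitely supported probability measure on $\mathbb R^b$ and $0<\delta\le1/2$, it gives at most $C(b/\delta)\log(1/\delta)$ support points that meet every closed half-space of measure at least $\delta$.

**Lemma 9.** There is a universal constant $C_1\ge2$ with the following property. For integers $1\le\ell\le b$, there is a matrix $A_0$ with $b$ columns, at most $bC_1^\ell$ rows, entries in $[0,1]$ and all row sums equal to $b/2$, such that
$$\|A_0v\|_\infty\ge\sqrt{b\ell}/60$$
for every $v\in\mathbb R^b$ with at least $b/2$ entries equal to $-1$.

*Proof.* Fix such a $v$, and let $\xi$ be uniform on $\{\pm1\}^b$. Put $m=\lceil b/2\rceil$ and $\ell'=\min\{\ell,m\}\ge\ell/2$. Divide $m$ of the entries equal to $-1$ into $\ell'$ groups, each of size at least $m/(2\ell')$.

By the Paley–Zygmund inequality and symmetry, a sum of $u$ independent signs is at least $\sqrt u/2$ with probability at least $3/32$. The entries outside the groups contribute a nonnegative amount to $\langle\xi,v\rangle$ with probability at least $1/2$. By independence,
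$$\mathbb P\big(\langle\xi,v\rangle\ge\sqrt{b\ell}/6\big)\ge\tfrac12(3/32)^\ell\ge32^{-\ell}.$$
The $\varepsilon$-net theorem gives at most $bC_1^\ell-1$ sign vectors such that every admissible $v$ satisfies $\langle\xi,v\rangle\ge\sqrt{b\ell}/6$ for one of them.

For each of these $\xi$, with mean $\bar\xi$, include the row $\big((\xi_i-\bar\xi+2)/4\big)_i$. Include also the constant row $1/2$, which gives $|\sum_iv_i|\le2\|A_0v\|_\infty$. It follows that
$$|\langle\xi,v\rangle|\le4\|A_0v\|_\infty+3\Big|\sum_iv_i\Big|\le10\|A_0v\|_\infty .\qquad∎$$

### D.2. Proof of Theorem 5

Put $\epsilon=c_0\min\{1,\kappa\rho(r,d)\}$, where $c_0\le1/100$ is a small universal constant. We construct $p$ node types $\gamma/(1+z_i)$ and distribute them as evenly as possible in each cluster. The cluster mean of the $z_i$ then differs from $\frac1p\sum_iz_i$ by at most $p\kappa/n_{\min}$.

Suppose that a representative model has error at most $\epsilon\gamma$ and uses at most $r$ nodes in cluster $a$. Let $w\in\mathbb R^p_{\ge0}$ collect its weights in that cluster by type, and put $W=\sum_iw_i$. At most $r$ entries of $w$ are nonzero, and
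$$\gamma\tilde g_a^{-1}=W+\sum_iw_iz_i,\qquad W\le\mathrm{Re}\,\gamma\tilde g_a^{-1}(j\omega).\tag{7}$$

**Passing to one cluster.** Consider a frequency in the band at which $\gamma|\bar g_{a'}^{-1}|\le5/2$ for every cluster $a'$, and $\gamma|f|\,\|K\|\le3/2$. The latter holds near $\omega_0$ because the clusters are weakly connected. Let
$$X=\gamma\big(\mathrm{diag}\{\bar g_{a'}^{-1}\}+fK\big),$$
and define $\tilde X$ likewise. Then $\|X\|\le4$ and $\|X^{-1}-\tilde X^{-1}\|\le\epsilon\le1/8$. Hence $\|\tilde X\|\le8$, and
$$\gamma|\bar g_a^{-1}-\tilde g_a^{-1}|\le\|X-\tilde X\|\le32\epsilon.\tag{8}$$

Fix a universal $d_0$ such that $d':=\lfloor(d-3)/6\rfloor\ge\max\{C_1,d/7\}$ for all $d\ge d_0$.

**Case $2\le d<d_0$.** Let $p=\max\{2r,\lceil\kappa\rceil\}$, and choose distinct $\omega_1,\dots,\omega_{p+1}$ near $\omega_0$. Define $z_i$ by (6) with $\Omega_i=\{\omega_i\}$. Take $\tau$ small and $n_{\min}$ large, so that at these frequencies every $z_i$ and every cluster mean is within $\epsilon$ of its limiting value. Then (8) applies at all of them.

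At $\omega_{p+1}$, (7) and (8) give $W\le1+33\epsilon\le2$. Some type $i$ is unused, so $\gamma\tilde g_a^{-1}$ is within $2\epsilon$ of $W$ at both $\omega_i$ and $\omega_{p+1}$. The limiting values of $\gamma\bar g_a^{-1}$ at these two frequencies differ by $(\kappa-1)/p$. Thus
$$70\epsilon\ge\frac{\kappa-1}p\ge\frac14\min\{1,\kappa/r\}.$$
Since $\rho(r,d)\le\sqrt{d_0}/r$, this is impossible when $c_0$ is small.

**Case $d\ge d_0$: the matrix.** Set
$$b=\min\{r,\lfloor d'/C_1\rfloor\},\qquad\ell=\min\{b,\lfloor\log_{C_1}(d'/b)\rfloor\},\qquad p=b\lceil2r/b\rceil .$$
Then $1\le\ell\le b$ and $2r\le p\le3r$. If $b<r$, then $b\ge cd$. If $b=r$, then $\ell\ge c\min\{r,\log(1+d/r)\}$. In both cases,
$$\sqrt{b\ell}/r\ge c\min\{1,\rho(r,d)\}.\tag{9}$$

Let $A$ be block diagonal with $p/b$ copies of the matrix $A_0$ of Lemma 9. Each column of $A$ has at most $d'$ nonzero entries, and each row has mean $\mu=b/(2p)$.

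Since $r\le p/2$, at least half of the entries of $w$ vanish in some block. Applying Lemma 9 to the restriction of $(p/W)w-\mathbf 1$ to that block gives
$$\Big\|A\Big(w-\frac Wp\mathbf 1\Big)\Big\|_\infty\ge\frac{W\sqrt{b\ell}}{60p}.\tag{10}$$

**Case $d\ge d_0$: the nodes.** We encode $A$ in the imaginary parts of the $z_i$, so that their mean can vanish. Define
$$h(s)=\Big(s+\frac1{1+s/(s^2+1)}\Big)^{-1}=\frac{s^2+s+1}{s^3+2s^2+s+1}.$$
The first expression shows that $h$ is PR. The second shows that it is stable, with $h(\infty)=0$ and $h(\pm j)=\mp j$. Put $h_*=\|h\|_{\mathcal H_\infty}$ and $\alpha=(\kappa-1)/(3h_*)$.

Assign distinct frequencies $\omega_t$ near $\omega_0$ to the rows $t$ of $A$. For small $\tau>0$, the function
$$\zeta_t(s)=\frac{s^2+\omega_t^2-\tau\omega_t}{\tau s}$$
is PR and satisfies $\zeta_t(j\omega_t)=j$. As $\tau\to0$, $h(\zeta_t(j\omega))\to0$ uniformly outside any neighborhood of $\pm\omega_t$. Define
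$$z_i(s)=\alpha\Big(\mu\,h(\omega_0/s)+\sum_tA_{ti}\,h(\zeta_t(s))\Big).$$

These functions are PR and have order at most $3+6d'\le d$. For small $\tau$ we have $\sum_t|h(\zeta_t(j\omega))|\le2h_*$ for all $\omega$, so $|z_i|\le\kappa-1$ on the axis. Thus Assumption 1 holds.

Take the frequencies close enough to $\omega_0$, and then take $\tau$ small, so that
$$|z_i(j\omega_t)-j\alpha(\mu-A_{ti})|\le\epsilon/2\qquad\text{for all }i,t .$$
The numbers $\mu-A_{ti}$ have mean zero over $i$. For large $n_{\min}$, every cluster therefore has $|\gamma\bar g_{a'}^{-1}(j\omega_t)-1|\le\epsilon$.

Now (7) and (8) give $W\le2$, and then
$$\Big|W-1-j\alpha\Big[A\Big(w-\frac Wp\mathbf 1\Big)\Big]_t\Big|\le35\epsilon\qquad\text{for all }t .$$
The real part gives $W\ge1/2$. The imaginary part, together with (9) and (10), gives
$$35\epsilon\ge c\kappa\min\{1,\rho(r,d)\}\ge c\min\{1,\kappa\rho(r,d)\}.$$
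This is impossible when $c_0$ is small. ∎

## Appendix E. Proof of Proposition 7

Part 1 is the second statement of Theorem 2, with $k=1$, $\gamma=1$, $M=2$, $d=2$ and $m_i=1$.

For the other parts we use two standard facts about a stable scalar system $R$.

- Its Hankel norm is at most $2\sup_\omega|\mathrm{Im}\,R(j\omega)|$. Indeed, $R(s)$ and $R(s)-R(-s)$ have the same Hankel operator.
- Balanced truncation at a gap is stable and balanced, keeps the leading Hankel singular values, and has error at most twice the sum of the discarded ones (Enns, 1984; Glover, 1984). In particular, $|R(0)-R(\infty)|\le2\sum_i\sigma_i(R)$.

Write $\bar g=(s+1+\phi)^{-1}$, where $\phi=\frac1n\sum_i(2^is+1)^{-1}$. Summing geometric series gives, on the axis,
$$|\mathrm{Im}\,\phi|\le4/n,\qquad|\omega\phi|\le1/n .$$
Put
$$\Phi=\bar g-\frac1{s+1}=\frac{-\phi}{(1+s)(1+s+\phi)} .$$
Since $\mathrm{Re}\,\phi\ge0$, this function is within $2|\omega\phi|\le2/n$ of $-\phi/(1+\phi)$, whose imaginary part is at most $4/n$ in modulus. Thus
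$$|\mathrm{Im}\,\Phi(j\omega)|\le6/n,\qquad\Phi(0)=-1/2,\qquad\Phi(\infty)=0 .$$

**Part 2.** Let $R$ be stable of order $q$, with error $e$. Then $R-1/(s+1)$ has order at most $q+1$ and Hankel norm at most $2(e+6/n)$. Comparing its values at $0$ and $\infty$ gives
$$\tfrac12-2e\le4(q+1)(e+6/n),$$
which implies the claim.

**Part 3.** The claim is vacuous for $n\le96$, so assume $n>96$. The Hankel operator of $1/(s+1)$ has rank one and norm $1/2$, and that of $\Phi$ has norm at most $12/n$. Hence
$$\sigma_2(\bar g)\le12/n<\tfrac12-12/n\le\sigma_1(\bar g).$$
The balanced truncations $R_q$ and $R_1$ therefore differ by at most $24q/n$.

The system $R_1$ is strictly proper and of first order, so $|R_1(j\omega)|\le|R_1(0)|$. However, $\bar g(0)=1/2$ and $|\bar g(j/\sqrt n)|\ge1-2/\sqrt n$. It follows that $\|\bar g-R_1\|_{\mathcal H_\infty}\ge\frac14-\frac1{\sqrt n}$, and the triangle inequality completes the proof. ∎
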